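# Linear Speedup for All Users in Personalized Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration can speed up the non-convex training of one user when all the others work on its behalf. We determine what is possible when each of $N$ users needs a model of its own. We allow any similarity assumption that is a symmetric convex constraint on the users' losses. For every such assumption, the minimax number of stochastic gradients is determined, up to a factor $\log^3N$, by one number $S$. It is the largest product $m\tau$ such that $m$ users can each have a model that beats the other $m-1$ models by $\tau$ on their own task. The matching algorithm passes a single model from user to user, in an order drawn from a random walk of small effective resistance. With smoothness $L$, initial gap $F$ and Hessian dissimilarity $\delta$, the best speedup that all users can enjoy at once is $\min\{L/\delta,\ NF/S\}$, up to logarithms and under a mild non-degeneracy condition.

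## 1 Introduction

Chayti et al. (2021) asked when a user with a non-convex objective gains from the stochastic gradients of other users. They showed that bias correction gives a speedup linear in the number of collaborators if the Hessians are close enough. However, every collaborator then spends its gradients on the model of one user. Serving $N$ users this way takes $N$ runs, each $N$ times faster, so nothing is gained overall. They leave personalization for all users as an open extension.

We determine the complexity of this problem. Similar gradients and Hessians turn out to be of no help by themselves: in the worst case, $N$ users still cost $N$ full training runs. The cost depends instead on how the users' *loss values* are related. They may be pairwise close, be mixtures of common components, or vary slowly over a network. One theorem treats all these cases, and every other constraint of the same kind.

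The main idea is that progress can be inherited. If each user starts from the model left by the previous one, the decreases in loss telescope, and we pay only for the change in loss at each handover. If the next user is random, we pay only for the *expected* change, which can vanish even when all candidates are very different. The difficulty is to find a random order that keeps these expectations small and still reaches everyone. We construct one by convex programming, and show that the dual of the program yields an instance that is hard for every algorithm.

**Contributions.**

- A characterization, up to $\log^3N$, of the gradient complexity of personalization for all users, for every symmetric convex similarity assumption (Corollary 6.2).
- A duality between random orders and families of specialized models, proved through effective resistance (Theorem 5.2).
- The round complexity under Hessian dissimilarity, which gives necessary and sufficient conditions, up to logarithms, for a simultaneous linear speedup (Theorem 7.1).

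## 2 Related Work

**Personalization.** Chayti et al. (2021) and Chayti and Karimireddy (2024) treat one non-convex target. Section 7 uses their bias correction as a subroutine. Even et al. (2022) give upper and lower bounds for all users in the convex case, where a user gains from peers whose bias is below the target accuracy. Zhang and Azizan (2025) and Labbi et al. (2026) obtain speedups for all users in linear stochastic approximation. Marfoq et al. (2021) model users as mixtures and find a stationary point of a joint likelihood. We require stationarity for each user's own non-convex loss, and our speedups persist as the target error tends to zero.

**Warm starts.** Passing a model between tasks is a standard practice, used for instance in Reptile (Nichol et al., 2018). Campagne et al. (2026) do so along spanning trees, assuming that training contracts toward each task's optimum. Srinivas and Blum (2024) assume that the running time is bounded by a distance between solutions. We assume nothing about solutions, and pairwise distances do not determine our complexity.

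**Lower bounds.** For one user, SGD is optimal (Ghadimi and Lan, 2013; Carmon et al., 2020; Arjevani et al., 2023). Lemma A.5 adapts the chain construction of the last two works and the rarely informative oracle of Arjevani et al.

**Random walks.** The link between commute times and resistance is due to Chandra et al. (1989); see Doyle and Steiner (2011) for non-reversible chains. Ghosh et al. (2008) minimize resistance by convex programming, and Anari and Oveis Gharan (2015) use related programs for the asymmetric traveling salesman problem.

## 3 Setup and Assumptions

### 3.1 Personalized Optimization for All Users

There are $N\ge2$ users with losses $f_k:\mathbb R^d\to\mathbb R$. A query $(k,x)$ returns a fresh unbiased estimate $g_k(x)$ of $\nabla f_k(x)$. An algorithm is *$\varepsilon$-accurate* if on every instance, in every dimension, it outputs points with

$$\mathbb E|\nabla f_k(\hat x_k)|^2\le\varepsilon^2\qquad\text{for every }k.$$

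Algorithms may be randomized and centralized, and they know all parameters in the assumptions below.

The *work* $W(\varepsilon)$ is the infimum, over such algorithms, of the worst-case expected number of queries. In a *round*, each user is queried at most once, possibly at different points. The *round complexity* $T(\varepsilon)$ is defined in the same way, so $T\ge W/N$.

### 3.2 Assumptions

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_k$ for the basis vectors, and $H=\sum_{i\le N}1/i$. The letters $c,C$ denote positive universal constants, and $\tilde\Theta$ hides powers of $H$. We shift the losses so that $f_k(0)=0$. The *profile* of a model $x$ is the vector $(f_1(x),\dots,f_N(x))$.

*A1 (Smoothness).* Each $\nabla f_k$ is $L$-Lipschitz.

*A2 (Initial gap).* Each $f_k\ge-F$.

*A3 (Bounded variance).* $\mathbb E|g_k(x)-\nabla f_k(x)|^2\le\sigma^2$.

*A4 (Loss similarity).* All profiles lie in a closed convex set $\mathcal P\subset\mathbb R^N$. This set satisfies $\mathcal P=-\mathcal P=\mathcal P+\mathbb R\mathbf 1$, and $|\ell(j)-\ell(k)|\le F$ for all $\ell\in\mathcal P$.

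*A5 (Derivative similarity).* Each $\nabla(f_j-f_k)$ is $\delta$-Lipschitz and has norm at most $\zeta$, where $0<\delta\le L$ and $\zeta>0$.

A5 is the Hessian and gradient similarity of Chayti et al. (2021), in Lipschitz form. A4 covers any collection of bounds $|\sum_kv_kf_k|\le b_v$ with $\sum_kv_k=0$. Here are three examples, each intersected with the constraint $|\ell(j)-\ell(k)|\le F$.

- **Pairwise bounds:** $|\ell(j)-\ell(k)|\le b_{jk}$ for a metric $b\le F$.
- **Mixtures:** $\ell=\Theta p+t\mathbf 1$ with $|p|_\infty\le F/2$, where the rows of $\Theta$ are the users' mixture weights, such as label frequencies.
- **Networks:** $|\ell-P\ell|_\infty\le b$, where $P$ is the random walk matrix of a connected graph. Each loss is then within $b$ of the average loss of its neighbors.

For a vector $v$ with zero sum, define the seminorm $\|v\|=\max_{\ell\in\mathcal P}\langle v,\ell\rangle$.

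**Specialization.** For $2\le m\le N$, let $\tau_m$ be the largest $\tau$ for which there are $m$ users, each with a profile $\ell_j\in\mathcal P$, such that

$$\ell_j(k)\ge\ell_k(k)+\tau\qquad\text{for all distinct }j,k\text{ among them.}\tag{1}$$

Adding (1) for $(j,k)$ and $(k,j)$ shows that $\tau\le\|e_j-e_k\|\le F$. Set $\tau_1=F$ and define

$$S=\max_{1\le m\le N}m\,\tau_m\in[F,NF].$$

## 4 Relay Training

The users train one after another, in a random order drawn in advance.

> **Algorithm 1 (Relay).** Require an order $k_1,\dots,k_N$, a step size $\eta$ and an integer $n_0$. Set $z=0$.
>
> For $k=k_1,\dots,k_N$, run the following *epochs* with lengths $n=n_0,2n_0,4n_0,\dots$
>
> 1. Take $n$ SGD steps on $f_k$ from $z$. Let $\hat x$ be uniform among the $n$ query points, and replace $z$ by the final iterate.
> 2. Average $n$ fresh gradients at $\hat x$. If the average has norm at most $\varepsilon/2$, output $\hat x_k=\hat x$ and pass $z$ to the next user.

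The *drift* of the order is

$$V=\mathbb E\sum_{t<N}d_t,\qquad d_t=\big\|\,\mathbb E[e_{k_{t+1}}\mid k_1,\dots,k_t]-e_{k_t}\big\|.$$

**Theorem 4.1 (Cost of the relay).** Assume A1–A4. With $n_0=\lceil1+32\sigma^2/\varepsilon^2\rceil$ and $\eta=1/(Ln_0)$, Algorithm 1 is $\varepsilon$-accurate. Its expected number of queries is at most

$$n_0\Big(4N+\frac{64L(F+V)}{\varepsilon^2}\Big).$$

**Speedup over training alone.** Separate training has the same bound with $NF$ in place of $F+V$. The relay obtains its gain with only $N-1$ messages.

**Limits of a fixed order.** For a deterministic order, $V$ is the length of a traveling salesman path in the metric $\|e_j-e_k\|$. This ignores cancellation. If $f_j$ is the average of two other losses, a fair coin between those two users has zero drift, however far apart they are.

## 5 Choosing the Order

### 5.1 Using a Given Random Walk

A walk that visits every user defines an order, namely that of first visits.

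**Lemma 5.1.** Let $(Y_i)$ be a sequence of users adapted to a filtration $(\mathcal G_i)$, with integrable cover time $T_{\rm c}$. Its first-visit order satisfies

$$V\le\mathbb E\sum_{i<T_{\rm c}}\big\|\mathbb E[e_{Y_{i+1}}\mid\mathcal G_i]-e_{Y_i}\big\|.$$

In the network model, the simple random walk gives $V\le b\,t_{\rm cov}$, where $t_{\rm cov}$ is the expected cover time. Take the $\sqrt N\times\sqrt N$ torus with $b=F/N$. Its cover time is $O(N\log^2N)$, so $V=O(F\log^2N)$ and the speedup is nearly linear. On the other hand, $\mathcal P$ contains the lowest-frequency sinusoids of amplitude $F/\pi^2$. Distinct users are therefore at distance at least $cF/\sqrt N$, and every fixed order has $V\ge cF\sqrt N$.

### 5.2 Designing the Walk

A general set $\mathcal P$ comes with no graph, so we optimize over graphs. Fix a set $A$ of $n\ge2$ users. A *circulation* on $A$ is a matrix $Q\ge0$ with zero diagonal and $\sum_kQ_{jk}=\sum_kQ_{kj}=:q_j$ for all $j$. Define its symmetric Laplacian $\mathcal L_Q$ and its cost by

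$$h^\top\mathcal L_Qh=\frac12\sum_{j,k}Q_{jk}(h_j-h_k)^2,\qquad \operatorname{cost}(Q)=\sum_j\Big\|\sum_kQ_{jk}(e_k-e_j)\Big\|+\frac FN\sum_jq_j.$$

We solve the following convex program over circulations with connected support:

$$\min_Q\ \operatorname{cost}(Q)+\operatorname{tr}\mathcal L_Q^+ .\tag{2}$$

The first term asks for little drift. The second, the trace of the pseudoinverse, is proportional to the mean effective resistance and asks that the walk reach new users quickly.

> **Algorithm 2 (Order).** Let $A$ be the set of unvisited users. While $A$ is non-empty, run a *phase*:
>
> 1. Draw $a,b\in A$ independently and uniformly, and jump to $a$.
> 2. If $a\ne b$, solve (2) on $A$ and walk with transition probabilities $Q_{jk}/q_j$ until $b$ is reached.
> 3. Remove the visited users from $A$.
>
> Return the first-visit order.

**Theorem 5.2 (Drift and specialization).** For every $\mathcal P$ as in A4, Algorithm 2 returns an order with
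$$V\le17H^3S.$$

**Discussion.** At the optimum of (2), the rows of $\mathcal L_Q^+$ embed the users in Euclidean space. Duality provides profiles whose margins in (1) are essentially half the squared distances of this embedding. If the walk is expensive, the embedding has many well-separated points, so $S$ is large. Algorithm 2 uses no gradient queries.

## 6 Optimality

**Theorem 6.1 (Lower bound).** For every $\mathcal P$ as in A4 and every $\varepsilon\le cN^{-3/2}\min\{\sqrt{\delta F},\zeta\}$, the class A1–A5 satisfies

$$W(\varepsilon)\ge c\,\frac{LS}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

In this range $N\le LF/\varepsilon^2$. Together with Theorems 4.1 and 5.2, this gives the main result.

**Corollary 6.2 (Complexity of personalization).** Under the same conditions,

$$c\,\frac{LS}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\le W(\varepsilon)\le CH^3\,\frac{LS}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

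Thus $N$ users cost $S/F$ training runs, up to logarithms.

**Corollary 6.3 (Examples).**

1. If the only constraint is $|\ell(j)-\ell(k)|\le F$, then $S=NF$. No speedup beyond a constant is possible as $\varepsilon\to0$, however small $\delta$ and $\zeta$ are.
2. Under pairwise bounds, $\tau_m$ for $m\ge2$ is the largest minimum distance among $m$ users.
3. For a vertex-transitive network, with $b$ small enough that the bound $F$ in A4 is redundant, $S=\tilde\Theta(F+b\,t_{\rm cov})$.

## 7 Speedup in Rounds

The relay keeps only one user busy. To use everyone, we cut the order into pieces and give each piece to a team, which helps the current user through bias correction.

**Theorem 7.1 (Round complexity).** Assume A1–A5 and $\sigma>0$. Suppose that $a_0e_k\in\mathcal P$ for some user $k$ and some $a_0>0$. For $\varepsilon\le cN^{-3/2}\min\{\sqrt{\delta a_0},\zeta,\sigma\}$,

$$c\Big(\delta F+\frac{LS}N\Big)\frac{\sigma^2}{\varepsilon^4}\le T(\varepsilon)\le CH^4\Big(\delta F+\frac{LS}N\Big)\frac{\sigma^2}{\varepsilon^4}.$$

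The condition on $a_0$ says that the other losses do not determine $f_k$ exactly. It is needed only for the term $\delta F$ in the lower bound.

**Speedup over training alone.** Separate training takes $\Theta(LF\sigma^2/\varepsilon^4)$ rounds. The optimal simultaneous speedup is therefore

$$\tilde\Theta\Big(\min\Big\{\frac L\delta,\ \frac{NF}S\Big\}\Big).$$

Up to logarithms, it is linear if and only if $\delta=O(L/N)$ and $S=O(F)$.

## 8 Limitations and Extensions

**Known similarity.** Algorithm 2 needs $\mathcal P$. We do not know whether the same rate can be reached without it.

**Logarithms and accuracy.** The bounds differ by powers of $\log N$. The lower bounds need high dimension and an accuracy that is polynomially small in $N$.

**Stationarity.** The guarantees concern gradient norms. They do not compare the quality of different stationary points.

## 9 Conclusion

The cost of giving every user a stationary model is governed by how many users can have specialized models, and by what margin. Sequential fine-tuning in a suitable random order attains this cost, up to logarithms, for every symmetric convex similarity assumption. Hessian similarity then determines how much of the work can be done in parallel.

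## A Missing Proofs

### A.1 Proof of Theorem 4.1

We first show that a user pays only for the decrease it achieves.

**Lemma A.1.** Suppose that epoch $i$, of length $n_i=2^in_0$ and started at $x$, ends at $x^+$ and selects $\hat x$ so that, conditionally on the past,

$$n_i\,\mathbb E|\nabla f(\hat x)|^2\le\frac2\eta\,\mathbb E[f(x)-f(x^+)]+\frac{n_i\varepsilon^2}{32}.\tag{3}$$

Suppose its test is unbiased with variance at most $2^{-i}v$, where $v\le\varepsilon^2/32$. Let $z$ be the model received and $z'$ the model passed on. Then the expected sum of the epoch lengths is at most

$$2n_0+\frac{32}{\eta\varepsilon^2}\,\mathbb E[f(z)-f(z')].$$

Moreover, the accepted point satisfies $|\nabla f(\hat x)|^2\le\varepsilon^2/2+2\Xi$, where $\Xi$ is the sum of the squared test errors and $\mathbb E\,\Xi\le2v$.

*Proof.* The last claim follows from the acceptance rule and $\sum_i2^{-i}=2$.

Let $a_i=n_i\Pr(\text{epoch }i\text{ is run})$. Let $\Delta_i$ be the expected decrease in epoch $i$, counting zero if it is not run. A test fails with probability at most $4(\mathbb E|\nabla f(\hat x)|^2+v)/\varepsilon^2$. By (3),

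$$a_{i+1}\le\frac{a_i}2+\frac{16\Delta_i}{\eta\varepsilon^2},\qquad\text{so}\qquad\sum_{i\le I}a_i\le2n_0+\frac{32}{\eta\varepsilon^2}\sum_{i<I}\Delta_i.$$

The last sum telescopes and $f$ is bounded below. Hence the procedure stops almost surely, and Fatou's lemma gives the claim as $I\to\infty$. ∎

For $\eta\le1/L$, an SGD step satisfies

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac\eta2\mathbb E|\nabla f(x_t)|^2+\frac{L\eta^2\sigma^2}2.$$

Since $L\eta\sigma^2=\sigma^2/n_0\le\varepsilon^2/32$, the lemma applies with $v=\sigma^2/n_0$. This proves accuracy.

Let $z_t$ be the model passed on by $k_t$, with $z_0=0$. Then

$$\sum_{t=1}^N\big[f_{k_t}(z_{t-1})-f_{k_t}(z_t)\big]=-f_{k_N}(z_N)+\sum_{t<N}\big[f_{k_{t+1}}(z_t)-f_{k_t}(z_t)\big].\tag{4}$$

Given $k_1,\dots,k_t$, the model $z_t$ is independent of $k_{t+1}$, and its profile lies in $\mathcal P$. So the $t$-th bracket on the right has conditional expectation at most $d_t$. The expectation of (4) is therefore at most $F+V$. An epoch of length $n$ uses $2n$ queries, and summing Lemma A.1 over the users proves the theorem. ∎

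### A.2 Proof of Lemma 5.1

Let $T_t$ be the time of the $t$-th first visit, and let $D_i=\mathbb E[e_{Y_{i+1}}\mid\mathcal G_i]-e_{Y_i}$. The increments are bounded and $T_{\rm c}$ is integrable, so optional stopping gives

$$\mathbb E[e_{k_{t+1}}-e_{k_t}\mid\mathcal G_{T_t}]=\mathbb E\Big[\sum_{T_t\le i<T_{t+1}}D_i\ \Big|\ \mathcal G_{T_t}\Big].$$

Take conditional expectations given $k_1,\dots,k_t$, apply Jensen's inequality to $\|\cdot\|$, and sum over $t$. ∎

### A.3 Proof of Theorem 5.2

The objective of (2) tends to infinity if $Q$ grows or approaches a disconnected circulation. So a minimizer $Q$ exists. Its walk is irreducible, and $q$ is an invariant measure. Write $X=\mathcal L_Q^+$, with rows $X_j$. Optimality under the scaling $Q\mapsto tQ$ gives $\operatorname{cost}(Q)=\operatorname{tr}X$.

Charge each step from $j$ the amount $\|\sum_kQ_{jk}(e_k-e_j)\|/q_j$, which is its contribution in Lemma 5.1.

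**Lemma A.2 (Cost of a phase).** The walk from $a$ to $b$ has expected charge at most $(\operatorname{tr}X)^2/n$.

*Proof.* Fix $a\ne b$ and consider the round trip from $a$ to $b$ and back. Let $\nu_j$ be the expected number of departures from $j$. The trip is closed, so $\nu$ is invariant, and $\nu=\lambda q$ for some $\lambda$. The expected charge of the trip is at most $\lambda\operatorname{cost}(Q)$.

Let $h_j$ be the probability of reaching $b$ before $a$ from $j$. The number of departures from $a$ is geometric with success probability $\sum_kQ_{ak}h_k/q_a$. Hence $1/\lambda=\sum_kQ_{ak}h_k$. Now use the identity

$$\tfrac12(h_k-h_j)^2=(1-h_j)(h_k-h_j)+\tfrac12\big[(1-h_k)^2-(1-h_j)^2\big].$$

The last bracket sums to zero against a circulation. Also $h_a=0$, $h_b=1$, and $h$ is harmonic elsewhere. Therefore $h^\top\mathcal L_Qh=\sum_kQ_{ak}h_k=1/\lambda$.

Put $R_{ab}=(e_a-e_b)^\top X(e_a-e_b)$. Cauchy–Schwarz gives $1=(h_b-h_a)^2\le R_{ab}/\lambda$. Since $X\mathbf 1=0$, we have $\sum_{a,b}R_{ab}=2n\operatorname{tr}X$. The mean charge of a one-way trip is half that of a round trip, so it is at most $\operatorname{cost}(Q)\operatorname{tr}X/n$. ∎

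**Lemma A.3 (Duality).** There are profiles $\ell_j\in\mathcal P$, for $j\in A$, with

$$\ell_j(k)-\ell_k(k)\ge\tfrac12|X_j-X_k|^2-F/N\qquad(j\ne k).\tag{5}$$

*Proof.* Let $Z$ be any circulation. Then $\operatorname{cost}(Q+tZ)\le\operatorname{cost}(Q)+t\operatorname{cost}(Z)$ for $t\ge0$, and

$$\frac d{dt}\operatorname{tr}\mathcal L_{Q+tZ}^+\Big|_{t=0}=-\operatorname{tr}(X\mathcal L_ZX)=-\frac12\sum_{j,k}Z_{jk}|X_j-X_k|^2.$$

Optimality of $Q$ gives $\operatorname{cost}(Z)\ge\frac12\sum Z_{jk}|X_j-X_k|^2$. By the definition of $\|\cdot\|$, this reads

$$\max_{(\ell_j)}\sum_{j,k}Z_{jk}w_{jk}\ge0,\qquad w_{jk}=\ell_j(k)+\frac FN-\frac12|X_j-X_k|^2,$$

where $\ell_j$ ranges over the compact convex set $\{\ell\in\mathcal P:\ell(j)=0\}$.

Apply the minimax theorem, with $Z$ ranging over circulations of total mass one. It gives a single family $(\ell_j)$ that works for every $Z$. In particular, no directed cycle has negative $w$-weight. Shortest-path distances $p_j$ from a fixed root then satisfy $w_{jk}+p_j-p_k\ge0$. The profiles $\ell_j+p_j\mathbf 1$ satisfy (5). ∎

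**Lemma A.4 (Trace bound).** Let $X$ be any positive semidefinite matrix indexed by $n$ users, with $X\mathbf 1=0$. If some profiles in $\mathcal P$ satisfy (5), then $(\operatorname{tr}X)^2\le16nH^2S$.

*Proof.* Order the rows greedily, each time choosing a row farthest from those already chosen. For $1\le m<n$, let $\rho_m$ be the distance from row $m+1$ to the nearest of the first $m$ rows. The first $m+1$ rows are pairwise at least $\rho_m$ apart. By (5),

$$\rho_m^2\le2(\tau_{m+1}+F/N)\le4S/m.$$

Form $Y$ by replacing each row of $X$ with the nearest of the first $m$ rows. Then $|X-Y|_{\rm Frob}^2\le n\rho_m^2$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We have $\Pi X=X$. The matrix $\Pi Y$ has at most $m$ distinct rows and they sum to zero with multiplicity, so its rank is at most $m-1$.

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $X$, padded with zeros. The Eckart–Young theorem gives $\sum_{i\ge m}s_i^2\le n\rho_m^2$. Hence

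$$s_{2m}\le s_{2m-1}\le\rho_m\sqrt{n/m}\le2\sqrt{nS}/m.$$

Summing over $m<n$ gives $\operatorname{tr}X\le4H\sqrt{nS}$. ∎

By the three lemmas, the walk of each phase has conditional expected charge at most $16H^2S$. A jump between phases contributes at most $F$.

The target $b$ is independent of the unstopped walk, so its rank in the first-visit order is uniform. A phase on $n$ users therefore leaves a number of users that is uniform on $\{0,\dots,n-1\}$. The expected number of phases solves $E_n=1+\frac1n\sum_{i<n}E_i$ with $E_0=0$, so $E_N=H$. Lemma 5.1 gives $V\le H(16H^2S+F)\le17H^3S$. The same bound holds when the algorithm starts from a subset of the users. ∎

### A.4 Proof of Theorem 6.1

We start with a hard function for one user. The function $r$ below is used only in Section A.6.

**Lemma A.5.** There is a universal $C_0$ with the following property. For every integer $M\ge1$ and $p\in(0,1]$, there are random smooth functions $h,r$ on a Euclidean space, and an estimator of $(h,\nabla h)$, such that:

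1. $|h|\le C_0M$, $|\nabla h|\le C_0\sqrt M$, and $|\nabla^2h|_{\rm op},|r|,|\nabla r|,|\nabla^2r|_{\rm op}\le C_0$.
2. The estimator is unbiased, with variance at most $C_0(1-p)/p$.
3. Suppose an algorithm runs for at most $M/(8p)$ rounds. In each, it calls the estimator once and evaluates $\nabla(h-r)$ at up to $N$ points. Then its output satisfies $|y+\nabla h(y)|\ge1/4$ with probability at least $3/4$.

*Proof.* Let $y=(y_1,\dots,y_M)$ with $y_i\in\mathbb R^D$, and let $u_i$ be independent uniform standard basis vectors of $\mathbb R^D$. Fix a smooth non-increasing $\varphi$ equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth $\psi\ge0$ whose derivative is compactly supported, lies in $[0,1]$, and equals $1$ on $[-2,2]$. Put $\varphi_0=1$, $\varphi_i=\varphi(|y_i-u_i|)$, $\psi_i=\psi(\langle u_i,y_i\rangle)$, and

$$h=-\sum_{i=1}^M\varphi_{i-1}\psi_i,\qquad r=-\sum_{i=1}^M\varphi_{i-1}\psi_i\,\varphi\Big(\sum_{j\ge i}\varphi_j\Big).$$

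*Part 1.* Each term of $h$ is bounded, has bounded derivatives, and involves two adjacent blocks. This gives the bounds on $h$.

For $r$, fix a point and let $i_0\in\{1,\dots,M+1\}$ be the first index with $\sum_{j\ge i_0}\varphi_j<1$. The terms with $i<i_0$ vanish nearby. Move along a line with unit velocity $(v_j)$. A non-negative function with bounded Hessian satisfies $|\nabla\varphi_j|^2\le C\varphi_j$. So $|\dot\varphi_j|\le C\sqrt{\varphi_j}|v_j|$ and $|\ddot\varphi_j|\le C|v_j|^2$. By Cauchy–Schwarz,

$$\sum_{j\ge i_0-1}(\varphi_j+|\dot\varphi_j|+|\ddot\varphi_j|)\le C.$$

Thus, for $i\ge i_0$, the factor multiplying $\varphi_{i-1}$ in $r$ is bounded together with its first two derivatives. The product rule and the same display bound $r$, $\dot r$ and $\ddot r$.

*Part 2.* Say that $y$ *hits* $j$ if $|y_j-u_j|<1/2$. Let $i(y)$ be one plus the last index hit, or $1$ if none is hit. The estimator returns the value and gradient of $h$, with the contribution of term $i(y)$, if present, multiplied by $\xi/p$. Here $\xi$ is a fresh Bernoulli$(p)$ variable. This is unbiased and has the stated variance.

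*Part 3.* Suppose $y$ does not hit $M$, and let $i$ be the first index with $|y_i-u_i|>1/4$. Block $i$ of $y+\nabla h(y)$ is

$$y_i-\psi'(\langle u_i,y_i\rangle)u_i+\lambda(y_i-u_i)\qquad\text{for some }\lambda\ge0.$$

If $|y_i|\le2$, it equals $(1+\lambda)(y_i-u_i)$. Otherwise $\lambda=0$ and its norm is at least $1$. In both cases the norm exceeds $1/4$.

It remains to show that the output rarely hits $M$. At any $y$, the terms of $h$ after $i(y)$ have zero value and gradient. So do the terms of $h-r$ from $i(y)$ on. Let $\kappa_t$ count the rounds up to $t$ with $\xi=1$. Consider a modified run in which round $t+1$ treats every $j>\kappa_t$ as not hit, and sets $\varphi_j\equiv0$ for those $j$.

Given the Bernoulli variables and the algorithm's seed, the first $t$ rounds of this run depend only on $u_1,\dots,u_{\kappa_t}$. A block is within $1/2$ of at most one basis vector. So a point chosen after round $t$ hits some $j>\kappa_t$ with probability at most $M/D$. For large $D$, with probability at least $7/8$ no query or output does so, and the two runs agree. By Markov's inequality, the final $\kappa_t$ is less than $M$ with probability at least $7/8$. On both events, the output does not hit $M$. ∎

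**The instance.** We add a variable $s$ that selects among $m$ independent hard functions, and use (1) to force each of $m$ users to select its own.

Choose $m$ with $m\tau_m=S$ and write $\tau=\tau_m$, so that $F/m\le\tau\le F$. Relabel the users so that (1) holds for $1,\dots,m$. If $m=1$, take $\ell_1=0$. Since $\ell_k(k)\le\ell_j(k)\le\ell_j(j)+F$, a common shift makes all entries of these profiles at most $2F$ in absolute value.

For $s\in\mathbb R^m$, let $\bar s$ be its projection on the probability simplex. Put $\rho=|s-\bar s|$ and $\omega(s)=\varphi(32m\rho^2)$. Then:

- $\omega=1$ on a neighborhood of $\{\rho\le1/(12\sqrt m)\}$;
- $|s|_1\le9/8$ on the support of $\omega$;
- $|\nabla\omega|\le C\sqrt m$, and $\nabla\omega$ is $Cm$-Lipschitz.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $0.6$ and $1$ above $0.7$. The regions $U_j=\{s\in\operatorname{supp}\omega:s_j>0.6\}$ are disjoint.

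Take independent copies $h_1,\dots,h_m$ from Lemma A.5. In the variable $x=(R(s-e_1),wy)$, define for every user $k\le N$, up to an additive constant,

$$f_k=\frac K2\rho^2+\omega(s)\,G_k+\frac\alpha2|y|^2,\qquad G_k=\sum_{j\le m}\Big[\frac{s_j\ell_j(k)}8+\alpha\chi(s_j)h_j(y)\Big].$$

The parameters are

$$R=\frac\tau{240\varepsilon},\qquad w=\frac{C_1\varepsilon}L,\qquad\alpha=8\varepsilon w,\qquad M=\Big\lfloor\frac{c_1\tau}\alpha\Big\rfloor,\qquad K=C_2mF.$$

Take $C_1=32(C_0+1)$, and choose $c_1$ so that $\alpha|h_j|\max\{1,\sup|\chi'|\}\le\tau/80$. On the support of $\omega$ we then have $|G_k|\le F/2$ and $|\nabla_s(\omega G_k)|\le C\sqrt mF$. Choose $C_2$ so that $K/(12\sqrt m)$ exceeds this last bound by $F$. Finally, take the constant $c$ in the range of $\varepsilon$ small. In particular, $M\ge c_1\tau/(2\alpha)$.

**The assumptions hold.** A2 follows from $|\omega G_k|\le F/2$. Up to a multiple of $\mathbf 1$, the profile of $x$ is $\frac18(\sum_j\omega s_j\ell_j-\ell_1)$. The absolute values of its coefficients sum to less than one, which gives A4.

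The gradient of $f_k$ is locally Lipschitz. In the variable $x$, the two diagonal blocks and the mixed block of its Hessian are bounded almost everywhere by

$$\frac{CmF}{R^2}\le\frac{Cm^3\varepsilon^2}F,\qquad\frac{(C_0+1)\alpha}{w^2}=\frac L4,\qquad\frac{C\sqrt m\,\alpha\sqrt M}{Rw}\le C\sqrt{\frac{mF}{R^2}\,L}.$$

For small $c$, the first is at most $\delta/4$ and the third at most $L/4$. This gives A1. The difference $f_j-f_k$ depends only on $s$. Its Hessian is at most $\delta$, and its gradient is at most $C\sqrt mF/R\le Cm^{3/2}\varepsilon\le\zeta$. This gives A5.

The oracle computes $\nabla f_k$ exactly, except that in $U_j$ it uses the estimator for $(h_j,\nabla h_j)$. The errors are multiplied by at most $\alpha/w=8\varepsilon$ in the $y$ block and $C\sqrt m\,\alpha/R\le C\varepsilon$ in the $s$ block. The variance is at most $C_3\varepsilon^2(1-p)/p$, so A3 holds with $1/p=1+\sigma^2/(C_3\varepsilon^2)$.

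**User $k\le m$ must solve copy $k$.** There are three cases.

- If $\rho>1/(12\sqrt m)$, the choice of $K$ gives $|\nabla_sf_k|\ge F$.
- If $\rho\le1/(12\sqrt m)$ and $s_k\le0.7$, then $\bar s_k\le0.8$. Differentiate along $e_k-\bar s$, a vector of length at most $\sqrt2$. The penalty contributes $K\langle s-\bar s,e_k-\bar s\rangle\le0$. By (1), the linear part contributes at most $-\tau(1-\bar s_k)/8\le-\tau/40$. The terms with $h_j$ contribute at most $\tau/80$. Hence $|\nabla_sf_k|\ge\tau/120$.
- Otherwise, $\nabla_yf_k=\alpha(y+\nabla h_k(y))$.

In the first two cases $|\nabla_xf_k|\ge\tau/(120R)=2\varepsilon$. Therefore $|\nabla f_k(x)|<2\varepsilon$ implies $|y+\nabla h_k(y)|<1/4$.

**Counting queries.** Let $n_k$ count the queries, to any user, with $s\in U_k$. No other answer depends on $h_k$. By simulating the other copies, we turn the algorithm into one for Lemma A.5 that spends one round on each such query. Hence

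$$\Pr\big(n_k\le M/(8p)\ \text{ and }\ |\nabla f_k(\hat x_k)|<2\varepsilon\big)\le1/4.$$

Accuracy and Markov's inequality give $\Pr(|\nabla f_k(\hat x_k)|<2\varepsilon)\ge3/4$. So $\mathbb En_k\ge M/(16p)$. The regions are disjoint, so the expected work on this random instance is at least

$$\frac{mM}{16p}\ge c\,\frac{Lm\tau}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

Some realization of the instance is at least as hard. ∎

### A.5 Proof of Corollary 6.3

For part 1, take $\ell_j=-Fe_j$. For part 2, (1) forces $\tau\le b_{jk}$, and the profiles $\ell_j(k)=b_{jk}$ attain the minimum distance.

For part 3, compare Theorems 4.1 and 6.1 as $\varepsilon\to0$. This shows $S\le C(F+V)$ for every order, and hence $S\le C(F+b\,t_{\rm cov})$.

Conversely, let $Z=(I-P)^+$ and $\kappa=\operatorname{tr}Z$. By transitivity, $Z$ and $Z^2$ have constant diagonals. Since $Z$ is positive semidefinite, $|Z_{jk}|\le\kappa/N$. With $\lambda=bN/\kappa$, the vectors $\ell_j=-\lambda Z^2e_j$ therefore lie in $\mathcal P$, and

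$$\ell_j(k)-\ell_k(k)=\tfrac\lambda2|Z_j-Z_k|^2.$$

Lemma A.4 with $X=\sqrt\lambda\,Z$ gives $b\kappa\le16H^2S$. We finish with three standard facts (Levin and Peres, 2017). The trace $\kappa$ is the mean hitting time between two uniform vertices. On a transitive graph the maximal hitting time is at most $2\kappa$. The cover time is at most $H$ times the maximal hitting time. Thus $b\,t_{\rm cov}\le32H^3S$. ∎

### A.6 Proof of Theorem 7.1

Note that $a_0\le F$ by A4.

**Lower bound.** The term $LS/N$ follows from $T\ge W/N$ and Theorem 6.1.

For the other term, say $a_0e_1\in\mathcal P$. Take $x=wy$ with $w=C_1\varepsilon/\delta$, and put $\alpha=8\varepsilon w$ and $M=\lfloor F/(4C_0\alpha)\rfloor$. Up to additive constants, let

$$f_1=\alpha\big(\tfrac12|y|^2+h\big),\qquad f_k=\alpha\big(\tfrac12|y|^2+h-r\big)\quad(k\ge2).$$

User 1 answers with the estimator, where $1/p=1+\sigma^2/(64C_0\varepsilon^2)$. The other users answer exactly.

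Parts 1 and 2 of Lemma A.5 give A1–A3. They also give A4, because $2C_0\alpha\le a_0$, and A5, because $8C_0\varepsilon\le\zeta$ and $C_0\alpha/w^2\le\delta$. As in Section A.4, part 3 shows that the expected number of rounds is at least $M/(16p)\ge c\,\delta F\sigma^2/\varepsilon^4$.

**Upper bound: one team.** Form $J=\lfloor N/B\rfloor$ disjoint teams of size $B=\min\{N,\lfloor L/\delta\rfloor\}$. Set

$$\beta=\frac1B,\qquad\eta=\frac1{4L},\qquad b=\Big\lceil\frac{224\beta\sigma^2}{\varepsilon^2}\Big\rceil,\qquad s^2=\frac{\sigma^2}b,\qquad n_0=N^2.$$

Suppose a team serves user $k$. At $x_t$, let $\bar g_t$ average $b$ gradients from each member, and let $g_t$ average $b$ separate gradients from user $k$. Their variances are at most $\beta s^2$ and $s^2$. Teams serving distinct users can all do this within $2b$ rounds. In Algorithm 1, replace SGD by the bias correction update of Chayti et al. (2021):

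$$x_{t+1}=x_t-\eta(\bar g_t-c_t),\qquad c_{t+1}=(1-\beta)c_t+\beta(\bar g_t-g_t).$$

In an epoch of length $n$, initialize $c_0$ as the average of $n$ draws of $\bar g-g$ at $x_0$. The test averages $n$ draws of $g$.

Let $\bar f$ be the mean loss of the team. Put $a_t=\nabla(\bar f-f_k)(x_t)-c_t$, so that the update direction has conditional mean $u_t=\nabla f_k(x_t)+a_t$. Young's inequality and A5 give

$$\mathbb E|a_{t+1}|^2\le(1+\beta)\big[(1-\beta)^2\mathbb E|a_t|^2+2\beta^2s^2\big]+\frac{2\delta^2\eta^2}\beta\big(\mathbb E|u_t|^2+\beta s^2\big).$$

We have $\delta\eta\le\beta/4$, and $\mathbb E|a_0|^2\le2s^2/n\le2n\beta^2s^2$. Summing over $t<n$ yields

$$\sum\mathbb E|a_t|^2\le\tfrac18\sum\mathbb E|u_t|^2+\tfrac{49}8n\beta s^2.$$

Smoothness gives

$$\sum\mathbb E|\nabla f_k(x_t)|^2\le\frac2\eta\mathbb E[f_k(x_0)-f_k(x_n)]-\tfrac34\sum\mathbb E|u_t|^2+\sum\mathbb E|a_t|^2+\tfrac14n\beta s^2.$$

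Since $7\beta s^2\le\varepsilon^2/32$, these two bounds imply (3). Lemma A.1 applies with $v=s^2/n_0\le\varepsilon^2/(32N)$.

**Upper bound: scheduling.** Let $\bar V=17H^3S$. An *attempt* on the $n$ users not yet served draws an order for them by Algorithm 2 and cuts it into segments. A segment ends at position $t$ as soon as it has $\lceil n/J\rceil$ users, or the sum of its $d_i$ up to and including $d_t$ exceeds $\bar V/J$. This decision depends only on $k_1,\dots,k_t$. The expected number of segments is at most $\min\{n,3J\}$.

Each segment is run as a relay from $0$. By (4), its expected total decrease, given the order before it, is at most $F+\bar V/J$. An epoch of length $n'$ takes at most $6bn'$ rounds. So the conditional expected duration of a segment is at most

$$T_0=6b\Big(2N^3+\frac{128L(F+\bar V/J)}{\varepsilon^2}\Big).$$

Run only the first $12J$ segments, twelve per team, and stop each after $24T_0$ rounds. By Markov's inequality, the expected number of users left unserved is at most

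$$\frac n4+\frac{\lceil n/J\rceil\min\{n,3J\}}{24}\le\frac n2.$$

Repeat until everyone is served. The expected number of attempts is at most $\lceil\log_2N\rceil+2\le2N$. Summing the test errors over all attempts gives

$$\mathbb E|\nabla f_k(\hat x_k)|^2\le\varepsilon^2/2+8Nv\le\varepsilon^2.$$

The expected number of rounds is at most $CHT_0$. In the stated range of $\varepsilon$, we have $N^3\le LF/\varepsilon^2$ and $b\le C\sigma^2/(B\varepsilon^2)$. Finally, $L/B\le2\delta+L/N$ and $BJ\ge N/2$. Hence

$$T(\varepsilon)\le CH\Big(\delta F+\frac{L(F+\bar V)}N\Big)\frac{\sigma^2}{\varepsilon^4}\le CH^4\Big(\delta F+\frac{LS}N\Big)\frac{\sigma^2}{\varepsilon^4}.\qquad∎$$
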